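# THE COMPLEMENTARITY PROBLEM OVER NONPOLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT—For an arbitrary closed convex cone in $R^n$ we determine the skew-symmetric matrices $A$ with the following property: every feasible linear complementarity problem whose matrix is positive semidefinite with skew part $A$ has a solution. There are no exceptional $A$ when the cone is polyhedral. In general they form a set of codimension at least one.

For $A$ outside a possibly larger set, still of codimension at least one, the symmetric part may be replaced by the gradient of any differentiable convex function.

## 1. Introduction.

Throughout, $P$ is a closed convex cone in $R^n$, and its *polar* is
$$P^*=\{y \mid \langle x,y\rangle\ge 0 \text{ for all } x\in P\}.$$
A real $n\times n$ matrix is always written $M=S+A$, where $S$ is symmetric and $A$, the *skew part*, is skew-symmetric. The matrix $M$ is

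(a) *positive semidefinite* if $\langle z,Mz\rangle\ge0$ for all $z$;

(b) *copositive plus on $P$* if $\langle z,Mz\rangle\ge 0$ for $z\in P$, with equality only when $Sz=0$.

Property (a) implies (b) for every $P$.

*Complementarity Problem:* Given $f:P\to R^n$, find $z$ with
$$z\in P,\qquad f(z)\in P^* \tag{1}$$
and $\langle z,f(z)\rangle=0$.

A point satisfying (1) is *feasible*, and the problem is feasible if it has such a point. We say that $M$ is $Q_0$ *on* $P$ if every feasible problem with $f(z)=q+Mz$, $q\in R^n$, has a solution.

Berman [1, Theorem 7] proved that positive semidefinite matrices are $Q_0$ on polyhedral cones. The same holds for copositive plus matrices. See Lemke [10] for the orthant, Gowda and Seidman [6] for polyhedral cones, and Cao and Ferris [4] for variational inequalities over polyhedra. Gowda and Seidman also showed that every nonpolyhedral cone carries a copositive plus matrix which is not $Q_0$.

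Existence theorems for general cones therefore assume more than feasibility. Typical assumptions are a point $z\in P$ with $f(z)\in\operatorname{int}P^*$, as in [9], or a condition relating $q$ to the homogeneous problem, as in [6]. For nonlinear monotone maps, feasibility is insufficient even on the orthant [11].

Our aim is to find how much of Berman's theorem survives when polyhedrality is dropped and nothing is asked of $q$ except feasibility.

Section 2 introduces two kinds of orthogonal pairs in $P\times P^*$, called strict and exact.

Section 3 shows that all positive semidefinite matrices with a given skew part $A$ are $Q_0$ on $P$ if and only if every pair $(d,Ad)\in P\times P^*$ with $d\ne0$ is strict or exact (Theorem 2). This contains Berman's theorem. Strictness alone is the criterion when the symmetric part is replaced by convex gradients (Theorem 4). For a single matrix on a general cone we obtain only a sufficient condition. On smooth strictly convex cones, such as the Lorentz cone, we determine all positive semidefinite $Q_0$ matrices (Theorem 3).

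Section 4 contains the main result, Theorem 5. For every $P$, the criteria of Theorems 2 and 4 hold for all $A$ outside a set of codimension at least one. This set depends on neither $S$ nor $q$, and the bound is sharp for $n\ge4$. We also show that a nonzero positive semidefinite matrix is $Q_0$ on almost every rotated copy of every closed convex cone exactly when its rank is at least $n-1$ (Theorem 6).

The nearest genericity results concern optimization. Pataki and Tunçel [14] and Drusvyatskiy and Lewis [5] prove strict complementarity for almost all data, the linear term being among the data that vary. Schurr, Tits and O'Leary [15] show that a generic constraint matrix gives equal primal and dual values for all right-hand sides and objectives. These results do not provide a complementary solution for every feasible $q$.

Berman works in $C^m$, which we identify with $R^{2m}$ under the inner product $\operatorname{Re}(x,y)$. The skew part of a complex matrix is then its skew-Hermitian part, and our existence results apply to complex data. The converse statements use real matrices.

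## 2. Strict and exact pairs.

By a *pair* we mean $(d,u)$ with $d\in P$, $u\in P^*$ and $\langle d,u\rangle=0$. To a pair we attach the convex cones
$$F=P\cap u^\perp,\qquad E=P^*\cap d^\perp,\qquad C=F+Rd,\qquad D=E+Ru .$$
Since $d\in F$, a vector $z$ lies in $C$ if and only if $z+td\in F$ for all large $t$. Likewise $w\in D$ if and only if $w+tu\in E$ for all large $t$. Moreover
$$\langle x+td,\ s+\tau u\rangle=\langle x,s\rangle\qquad(x\in u^\perp,\ s\in d^\perp,\ t,\tau\in R), \tag{2}$$
so $C\subset D^*$ and $D\subset C^*$. The pair is

(a) *strict* if $\langle x,s\rangle=0$ for all $x\in F$ and $s\in E$;

(b) *exact* if $C=D^*$ and $D=C^*$.

LEMMA 1. (a) *If $d$ is in the relative interior of $F$, or $u$ is in that of $E$, then the pair is strict.*

(b) *If $P+Rd$ and $P^*+Ru$ are closed, then the pair is exact. In particular $(0,0)$ is exact, and so is every pair of a polyhedral cone.*

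**Proof.** (a) A vector $s\in E$ is nonnegative on $F$ and vanishes at $d$. If $d$ is relatively interior to $F$, then $s$ vanishes on $F$. The other case is symmetric.

(b) We have $C^*=F^*\cap d^\perp=\operatorname{cl}(P^*+Ru)\cap d^\perp$, while $D=(P^*+Ru)\cap d^\perp$. Hence $C^*=D$, and similarly $D^*=C$. □

Thus strictness is a weak form of the usual strict complementarity. Exactness is a closure-free form of polyhedricity [7]. Conditions of both types appear in Pataki's work [13] on closedness of linear images.

For skew-symmetric $A$ put
$$H(A)=\{d\in P\mid d\ne0,\ Ad\in P^*\}.$$
Each $d\in H(A)$ gives a pair $(d,Ad)$. If $f(z)=Az+G(z)$, then for every vector $d$
$$\langle d,f(z)\rangle+\langle z,Ad\rangle=\langle d,G(z)\rangle . \tag{3}$$
When $d\in H(A)$ and $z$ is feasible, both terms on the left are nonnegative. In that case
$$\langle d,G(z)\rangle\ge0,\ \text{ with equality if and only if } z\in F \text{ and } f(z)\in E. \tag{4}$$
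If $f(z)=q+Mz$ and $Sd=0$, then $\langle d,G(z)\rangle=\langle q,d\rangle$.

The next lemma will supply counterexamples.

LEMMA 2. *Let $A$ be skew-symmetric and $d\neq0$. Suppose that $\langle v,Ad\rangle=0$, $\langle d,y\rangle=0$ and $\langle v,y\rangle>0$. Then there is a positive semidefinite $M=S+A$ with $\ker S=Rd$ and $Mv=y$.*

**Proof.** The vector $r=y-Av$ satisfies $\langle d,r\rangle=0$ and $\langle v,r\rangle>0$. Let $\Pi$ be the orthogonal projection onto $\{d,v\}^\perp$, and take
$$S=\frac{rr^T}{\langle v,r\rangle}+\Pi .$$
Then $Sv=r$ and $\ker S=r^\perp\cap\operatorname{span}\{d,v\}=Rd$. □

## 3. Conditions for solvability.

We use the theorem of Hartman and Stampacchia [8]: if $f$ is continuous on a nonempty compact convex set $X\subset R^n$, then some $z\in X$ satisfies
$$\langle f(z),x-z\rangle\ge0\qquad\text{for all }x\in X. \tag{5}$$
Suppose that $X=\{x\in K\mid |x|\le\rho\}$ for a closed convex cone $K$, and that $|z|<\rho$. Then (5) extends by convexity to all $x\in K$, so $z$ solves the complementarity problem over $K$.

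For $L=\{0\}$ the following lemma is a standard existence result; compare [6].

LEMMA 3. *Let $M$ be copositive plus on a closed convex cone $K$, and suppose that*
$$L=\{h\in K\mid Sh=0,\ Ah\in K^*,\ \langle q,h\rangle\le0\}$$
*is a linear subspace. Then the problem over $K$ with $f(z)=q+Mz$ has a solution.*

**Proof.** For $\varepsilon>0$ apply (5) to $q+Mz+\varepsilon z$, with $\rho>|q|/\varepsilon$. Taking $x=0$ shows that the resulting point satisfies $|z_\varepsilon|\le|q|/\varepsilon<\rho$. Hence $w_\varepsilon=q+Mz_\varepsilon+\varepsilon z_\varepsilon$ lies in $K^*$, and
$$\langle q,z_\varepsilon\rangle+\langle z_\varepsilon,Mz_\varepsilon\rangle+\varepsilon|z_\varepsilon|^2=0. \tag{6}$$
If $h\in L$, then $\pm h\in K$, $\pm Ah\in K^*$ and $\langle q,h\rangle=0$. Identity (3) therefore gives $\varepsilon\langle h,z_\varepsilon\rangle=0$. Thus $z_\varepsilon\in L^\perp$.

Suppose that $|z_\varepsilon|\to\infty$ along a sequence $\varepsilon\to0$. We may assume that $z_\varepsilon/|z_\varepsilon|$ tends to a unit vector $h\in K\cap L^\perp$. Then $Mh=\lim w_\varepsilon/|z_\varepsilon|\in K^*$, and (6) gives $\langle q,h\rangle\le0$ and $\langle h,Mh\rangle=0$. So $Sh=0$ and $h\in L$, a contradiction.

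Hence $z_\varepsilon$ has a cluster point as $\varepsilon\to0$, and this point is a solution. □

THEOREM 1. *Let $M$ be copositive plus on $P$, and let the problem with $f(z)=q+Mz$ be feasible. Suppose that $(d,Ad)$ is strict or exact for every $d\in H(A)$ with $Sd=0$ and $\langle q,d\rangle=0$. Then the problem has a solution.*

**Proof.** We make one step of facial reduction, in the sense of [2], on $P$ and $P^*$ simultaneously. Let $z_0$ be feasible. Choose $d$ in the relative interior of the convex cone
$$Z=\{h\in P\mid Sh=0,\ Ah\in P^*,\ \langle q,h\rangle\le0\},$$
and put $u=Ad=Md$. By (3), $\langle q,d\rangle=0$, $z_0\in F$ and $f(z_0)\in E$. If $(d,u)$ is strict, then $z_0$ is a solution.

Otherwise the pair is exact, by hypothesis or, if $d=0$, by Lemma 1. So $C$ is a closed convex cone with polar $D$. Since $Sd=0$, the matrix $M$ is copositive plus on $C$. Let $L$ be the cone of Lemma 3 for $K=C$. We claim that $L=Z+Rd$.

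If $h\in L$, then $h+td\in F$ and $A(h+td)\in E$ for large $t$, so $h+td\in Z$. Conversely, let $h\in Z$. The numbers $\langle h,Ad\rangle$ and $\langle d,Ah\rangle$ are nonnegative and have sum zero. Hence $h\in F$ and $Ah\in E$, so $h\in L$. Also $\pm d\in L$, and the claim follows.

As $d$ is relatively interior to $Z$, the set $Z+Rd$ is the linear span of $Z$. Lemma 3 now gives $z\in C$ with $w=q+Mz\in D$ and $\langle z,w\rangle=0$. For large $t$,
$$z+td\in P,\qquad f(z+td)=w+tu\in P^*,$$
and these two vectors are orthogonal by (2). □

THEOREM 2. *For a closed convex cone $P$ and a skew-symmetric matrix $A$, the following are equivalent:*

(a) *Every positive semidefinite matrix with skew part $A$ is $Q_0$ on $P$.*

(b) *Every matrix with skew part $A$ that is copositive plus on $P$ is $Q_0$ on $P$.*

(c) *For every $d\in H(A)$, the pair $(d,Ad)$ is strict or exact.*

**Proof.** Theorem 1 gives (c)⇒(b), and (b)⇒(a) is clear.

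(a)⇒(c). Let $d\in H(A)$ and $u=Ad$, and suppose that $(d,u)$ is neither strict nor exact. Either there is $a\in D^*\setminus C$, and we put $b=0$, or there is $b\in C^*\setminus D$, and we put $a=0$. In both cases
$$a\in D^*\subset u^\perp,\qquad b\in C^*\subset d^\perp,\qquad \langle a,b\rangle=0,\qquad (a,b)\notin C\times D. \tag{7}$$
There are also $x\in F$ and $s\in E$ with $\langle x,s\rangle>0$. After multiplying both by a large number, we have $\langle x-a,s-b\rangle>0$.

Lemma 2 provides a positive semidefinite $M=S+A$ with $\ker S=Rd$ and $M(x-a)=s-b$. Put $q=b-Ma$. Then $q+Mx=s$, so $x$ is feasible, and $\langle q,d\rangle=0$ by (4).

Suppose that $z$ is a solution, and let $w=q+Mz$. By (4), $z\in F$ and $w\in E$. Since $M(z-a)=w-b$,
$$\langle z-a,S(z-a)\rangle=\langle z-a,w-b\rangle=-\langle z,b\rangle-\langle a,w\rangle\le0 .$$
Hence $z-a=td$ for some $t$, and then $w-b=tu$. This gives $a\in C$ and $b\in D$, contrary to (7). □

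For polyhedral $P$, condition (c) always holds by Lemma 1. We recover Theorem 7 of [1] and its copositive plus extension.

For the cone of real symmetric positive semidefinite matrices of order $m$, condition (c) reads
$$\operatorname{rank}d+\operatorname{rank}(Ad)=m\qquad\text{for all } d\in H(A).$$
Indeed, a pair $(d,u)$ is strict exactly when $\ker d\cap\ker u=\{0\}$. If $r\neq0$ lies in this intersection and $p\neq0$ lies in the range of $d$, then $pr^T+rp^T\in D^*\setminus C$, so the pair is not exact either.

On smooth strictly convex cones, each matrix can be treated separately. Call $P$ *round* if it is pointed, has nonempty interior, and each of the sets $P\cap y^\perp$ $(0\ne y\in P^*)$ and $P^*\cap x^\perp$ $(0\ne x\in P)$ is $\{0\}$ or a ray. The cones $\{z\mid z_1\ge\|(z_2,\dots,z_n)\|_p\}$, $1<p<\infty$, are round. The case $p=2$ is the Lorentz cone.

THEOREM 3. *Let $P$ be round and let $M\ne0$ be positive semidefinite. Then $M$ is $Q_0$ on $P$ if and only if, for every nonzero boundary point $d$ of $P$ with $Md=0$, a generator $s$ of the ray $P^*\cap d^\perp$ satisfies*
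$$\operatorname{range}M=Rs\qquad\text{or}\qquad s\in M(\ker S). \tag{8}$$

**Proof.** Since $Mz=0$ implies $Sz=Az=0$, we have $\ker M=(\operatorname{range}M)^\perp$.

Let $d\in H(A)$ and $Sd=0$. If $d$ is interior to $P$, then $E=\{0\}$. If $u=Md\ne0$, then $E=R_+u$. In both cases the pair is strict. By Theorem 1, we need only consider vectors $q$ orthogonal to some nonzero boundary point $d\in\ker M$.

Fix such a $d$. By (4), the feasible problems with $\langle q,d\rangle=0$ are those with
$$q=\tau s-Mx,\qquad \tau\ge0,\ x\in P,$$
and in them $f(z)\in R_+s$ at every feasible $z$. As $P\cap s^\perp=R_+d$, such a problem is solvable if and only if
$$q\in R_+s\qquad\text{or}\qquad q\in-MP. \tag{9}$$

If $\operatorname{range}M=Rs$, then $M$ is a positive multiple of $ss^T$. So $MP=R_+s$ and $q\in Rs$, and (9) holds.

Next let $s=Mp$ with $Sp=0$, so that $\langle s,p\rangle=0$. If $\langle s,x\rangle=0$, then $x\in R_+d$ and $q=\tau s$. Otherwise $x-\tau p$ is interior to the half-space $(R_+s)^*=\operatorname{cl}(P+Rd)$, and so belongs to $P+Rd$. Then $q=-M(x-\tau p)\in-MP$.

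Finally suppose that (8) fails. Since $P$ spans $R^n$, we can choose $x\in P$ with $Mx\notin Rs$. Then $q\notin R_+s$ for every $\tau$. If $s\notin\operatorname{range}M$, then (9) fails for $\tau=1$. If $s=Mp$, then $Sp\ne0$, so $\langle s,p\rangle>0$. In this case $q=-Mz$ implies $z-x+\tau p\in\ker M\subset s^\perp$, whence
$$\langle s,z\rangle=\langle s,x\rangle-\tau\langle s,p\rangle .$$
For large $\tau$ this excludes $z\in P$, and (9) fails. □

In particular, every nonsingular positive semidefinite matrix is $Q_0$ on every round cone.

We turn to nonlinear maps. Call $G:P\to R^n$ *admissible* if it is continuous and
$$\liminf_{z\in P,\ |z|\to\infty}\frac{\langle G(z)-G(y),\,z-x\rangle}{|z|}\ge0\qquad\text{for all }x,y\in P. \tag{10}$$
This weakens the condition of Brézis and Haraux [3], in which $G$ is monotone and the numerator is bounded below. The gradient of a differentiable convex function $g$ on $R^n$ is admissible, because
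$$\langle\nabla g(z),z-x\rangle\ge g(z)-g(x)\ge g(y)-g(x)+\langle\nabla g(y),z-y\rangle .$$

THEOREM 4. *For a closed convex cone $P$ and a skew-symmetric matrix $A$, the following are equivalent:*

(a) *Feasibility implies solvability for $f(z)=Az+\nabla g(z)$, whenever $g$ is convex on $R^n$ with Lipschitz gradient.*

(b) *Feasibility implies solvability for $f(z)=Az+G(z)$, whenever $G$ is admissible.*

(c) *For every $d\in H(A)$, the pair $(d,Ad)$ is strict.*

**Proof.** (b)⇒(a) follows from the remark above.

(c)⇒(b). Let $z_0$ be feasible, and suppose that there is no solution. For $k=1,2,\dots$ let $z_k$ satisfy (5) on $\{x\in P\mid|x|\le k\}$. Then $|z_k|=k$, and along a subsequence $z_k/k$ tends to a unit vector $d\in P$. For $x\in P$ and $k\ge|x|$, inequality (5) reads
$$\langle G(z_k),z_k-x\rangle\le\langle Az_k,x\rangle .$$
Dividing by $k$ and using (10), we obtain
$$\langle G(z_0),d\rangle\le\langle Ad,x\rangle\qquad\text{for all }x\in P.$$
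So $\langle Ad,\cdot\rangle$ is bounded below on the cone $P$, which means that $d\in H(A)$. Taking $x=0$ gives $\langle G(z_0),d\rangle\le0$. By (4), $z_0\in F$ and $f(z_0)\in E$. Strictness makes $z_0$ a solution, a contradiction.

(a)⇒(c). Let $d\in H(A)$, and suppose that $x\in F$ and $s\in E$ satisfy $\langle x,s\rangle>0$. By Lemma 2 there is a positive semidefinite $M=S+A$ with $\ker S=Rd$ and $Mx=s$. The closed convex set
$$\Omega=\{z\mid e^{-\langle d,z\rangle}-\langle s,z\rangle\le0\}$$
contains $x+td$ for large $t$, and it does not meet $Rd$. Put
$$g(z)=\tfrac12\langle z,Sz\rangle+\tfrac12\operatorname{dist}(z,\Omega)^2 .$$
This function is convex. Its gradient $Sz+z-p(z)$, where $p(z)$ is the point of $\Omega$ nearest to $z$, is Lipschitz. On $\Omega$ we have $f(z)=Mz$. Hence $f(x+td)=s+tAd\in P^*$ for large $t$, and the problem is feasible.

If $z\notin\Omega$, then $z-p(z)$ is a positive multiple of the outer normal $-e^{-\langle d,p(z)\rangle}d-s$, so $\langle d,\nabla g(z)\rangle<0$. By (4), every feasible point lies in $\Omega$. A solution would therefore satisfy $\langle z,Sz\rangle=0$, and so lie in $\Omega\cap Rd=\varnothing$. □

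## 4. Solvability over an arbitrary closed convex cone.

Assume $n\ge2$. Let $X$ be a smooth $m$-dimensional submanifold of a Euclidean space. We say that $B\subset X$ has *codimension at least $c$* if $B$ is covered by countably many Lipschitz images of subsets of $R^{m-c}$. For $c>m$ this means that $B$ is empty. A set of codimension at least one has measure zero in $X$ and Hausdorff dimension at most $m-1$.

Two elementary rules will be used.

(i) The inverse image under a smooth submersion of a set of codimension at least $c$ has codimension at least $c$. This holds because a submersion is locally a coordinate projection.

(ii) If $B\subset X\times Y$ has codimension at least $1+\dim Y$, then its projection to $X$ has codimension at least one.

Let $\Sigma$ be the unit sphere of $R^n$. Let $V$ be the manifold of orthonormal couples $(d,u)$, which has dimension $2n-3$. Put
$$B_0=\{d\in\Sigma\mid(d,0)\text{ is a nonstrict pair}\},\qquad B_1=\{(d,u)\in V\mid(d,u)\text{ is a nonstrict pair}\}.$$

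LEMMA 4. *The set $B_0$ has codimension at least $1$ in $\Sigma$, and $B_1$ has codimension at least $n$ in $V$.*

The proof uses Minty's coordinate $d-u$ from [12]. It then excludes a direction for the chords of the set, as in Zajíček's treatment [16] of the points where a monotone operator is multivalued.

**Proof.** Fix $j\in\{0,1\}$. Let $\Gamma$ be the set of quadruples $\gamma=(d,u,x,s)$ such that $(d,u)$ is a pair and
$$|d|=1,\qquad|u|=j,\qquad x\in P\cap u^\perp,\qquad s\in P^*\cap d^\perp,\qquad\langle x,s\rangle=1 .$$
Every nonstrict pair with $|d|=1$ and $|u|=j$ occurs in such a quadruple.

Fix $\gamma_0=(d_0,u_0,x_0,s_0)\in\Gamma$, and let $W=\operatorname{span}\{d_0,u_0,x_0\}$. The vectors $d_0,x_0$ are independent, since $s_0$ is orthogonal to the first and not to the second. Both are orthogonal to $u_0$. So $\dim W=2+j$.

Let $\pi$ be the orthogonal projection onto $W^\perp$. We claim that there is a constant $\kappa$ such that
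$$|d-d'|+|u-u'|\le\kappa\,|\pi(d-u)-\pi(d'-u')| \tag{11}$$
for all $\gamma,\gamma'$ in some neighborhood of $\gamma_0$ in $\Gamma$.

If not, there are sequences $\gamma_k,\gamma_k'\to\gamma_0$ violating (11) with $\kappa=k$. Let $\rho_k>0$ be the left side of (11) for these quadruples. Passing to a subsequence, we may assume that
$$(d_k-d_k')/\rho_k\to\delta,\qquad(u_k-u_k')/\rho_k\to\eta .$$
Then $|\delta|+|\eta|=1$ and $\delta-\eta\in W$.

The equalities $|d_k|=|d_k'|$ and $|u_k|=|u_k'|$ give
$$\langle\delta,d_0\rangle=\langle\eta,u_0\rangle=0 .$$
By the definition of $\Gamma$,
$$\langle d_k-d_k',s_k\rangle\le0\le\langle d_k-d_k',s_k'\rangle,\qquad\langle u_k-u_k',x_k\rangle\le0\le\langle u_k-u_k',x_k'\rangle .$$
The same inequalities hold with $u$ in place of $s$ and $d$ in place of $x$. Dividing by $\rho_k$ and passing to the limit,
$$\langle\delta,s_0\rangle=\langle\delta,u_0\rangle=\langle\eta,x_0\rangle=\langle\eta,d_0\rangle=0 .$$
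Finally,
$$\langle d_k-d_k',u_k-u_k'\rangle=-\langle d_k,u_k'\rangle-\langle d_k',u_k\rangle\le0,$$
so $\langle\delta,\eta\rangle\le0$.

We have shown that $\eta\in W^\perp$. Since $\delta-\eta\in W$, it follows that $|\eta|^2=\langle\delta,\eta\rangle\le0$. Thus $\eta=0$ and $\delta=\alpha u_0+\beta x_0+\lambda d_0$. Taking inner products with $u_0$, $s_0$ and $d_0$ in turn gives $\alpha u_0=0$, $\beta=0$ and $\lambda=0$. So $\delta=0$, a contradiction, and (11) is proved.

By (11), near $\gamma_0$ the pair $(d,u)$ is a Lipschitz function of $\pi(d-u)$, which ranges over a subset of a space of dimension $n-2-j$. Countably many such neighborhoods cover $\Gamma$. The lemma follows, since $n-2=\dim\Sigma-1$ and $n-3=\dim V-n$. □

THEOREM 5. *Let $P$ be any closed convex cone in $R^n$. Let $\mathcal A$ be the space of real skew-symmetric matrices or, when $R^n=C^m$, the space of skew-Hermitian matrices. There is a set $\mathcal N$ of codimension at least one in $\mathcal A$ such that for every $A\in\mathcal A\setminus\mathcal N$:*

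(a) *If $M$ has skew part $A$ and is positive semidefinite, or merely copositive plus on $P$, then every feasible problem with $f(z)=q+Mz$ has a solution.*

(b) *If $G$ is admissible, then the problem with $f(z)=Az+G(z)$ has a solution whenever it is feasible.*

*If $P$ is polyhedral, then* (a) *holds for every $A$.*

**Proof.** Let $\mathcal N$ consist of those $A$ for which $(d,Ad)$ is nonstrict for some $d\in H(A)$. By Theorems 2 and 4 and Lemma 1, only the size of $\mathcal N$ needs proof. Strictness is unaffected by multiplying $d$ or $u$ by a positive number, so we may take $|d|=1$.

The manifold $T=\{(d,u)\mid d\in\Sigma,\ \langle d,u\rangle=0\}$ has dimension $2n-2$. Let $B$ be the set of nonstrict pairs in $T$. It is the union of $B_0\times\{0\}$ and the inverse image of $B_1$ under the submersion $(d,u)\mapsto(d,u/|u|)$, defined for $u\ne0$. By Lemma 4 and rule (i), $B$ has codimension at least $n$ in $T$.

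For $d\in\Sigma$, the linear map $A\mapsto Ad$ takes $\mathcal A$ onto $d^\perp$. Indeed, $u\in d^\perp$ is the image of $ud^T-du^T$ in the real case, and of $ud^H-du^H-(d^Hu)dd^H$ in the complex case. Hence $(A,d)\mapsto(d,Ad)$ is a submersion from $\mathcal A\times\Sigma$ to $T$.

The inverse image of $B$ therefore has codimension at least $n=1+\dim\Sigma$. Its projection to $\mathcal A$ is $\mathcal N$, and rule (ii) applies. □

The order of the quantifiers matters here. Almost every positive semidefinite matrix is definite, so a statement about almost every $M$ would say nothing new. In Theorem 5, $S$ and $q$ are chosen freely after $A$.

Moreover, if $P\ne\{0\}$ is pointed, then $H(A)$ is never empty, as one sees by applying (5) to $f(z)=Az$ on a compact base of $P$. If $d\in H(A)$, $Sd=0$ and $\langle q,d\rangle=0$, then by (4) no $z\in P$ has $f(z)\in\operatorname{int}P^*$. So for every $A\notin\mathcal N$ the theorem covers problems that are not strictly feasible.

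In (b), exceptions occur even on the orthant: for $A=0$ the pair $(e_1,0)$ is not strict. The following example shows that the codimension cannot be improved even in (a).

EXAMPLE. Let $n\ge4$, let $\mathcal A$ be the space of real skew-symmetric matrices, and put $N=\dim\mathcal A$. Take
$$P=P^*=\{z\mid z_1\ge|(z_2,\dots,z_{n-1})|,\ z_n\ge0\}.$$
For a unit vector $\omega\in R^{n-2}$ and $\lambda>0$, put $d=(1,\omega,0)$ and $u=\lambda(1,-\omega,0)$. Then $F$ is generated by $d,e_n$, and $E$ by $u,e_n$. The pair is not strict, since $e_n\in F\cap E$. It is not exact, since $\dim D=2<n-1=\dim C^*$. By Theorem 2, conclusion (a) fails for every $A$ with $Ad=u$.

The triples $(A,\omega,\lambda)$ with $Ad=u$ form a semialgebraic set of dimension
$$(N-n+1)+(n-3)+1=N-1 .$$
If two triples have the same $A$, then
$$0=\langle d,Ad'\rangle+\langle d',Ad\rangle=(\lambda+\lambda')(1-\langle\omega,\omega'\rangle),$$
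so $\omega=\omega'$ and $\lambda=\lambda'$. Injective semialgebraic maps preserve dimension. Hence (a) fails on a set of matrices of dimension $N-1$.

We conclude by fixing the matrix and moving the cone. Let $O(n)$ be the orthogonal group with its Haar measure.

THEOREM 6. *For a positive semidefinite $n\times n$ matrix $M\ne0$, the following are equivalent:*

(a) *For every closed convex cone $P$, the matrix $M$ is $Q_0$ on $UP$ for almost all $U\in O(n)$.*

(b) $\operatorname{rank}M\ge n-1$.

*When these hold, the exceptional $U$ form a set of codimension at least one.*

**Proof.** (b)⇒(a). Suppose that $M$ is not $Q_0$ on $UP$. By Theorem 1 there is $d\in\Sigma$ with $Sd=0$ such that $(U^Td,U^TAd)$ is a nonstrict pair for $P$.

If $Ad=0$, then $d$ is one of at most two unit vectors in $\ker M$, and $U^Td\in B_0$. For fixed $d$, the map $U\mapsto U^Td$ is a submersion onto $\Sigma$. By Lemma 4 and rule (i), these $U$ form a set of codimension at least one.

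If $Ad\ne0$, then $(U,d)$ lies in the inverse image of $B_1$ under the map
$$O(n)\times\{d\in\Sigma\mid Ad\ne0\}\to V,\qquad(U,d)\mapsto\bigl(U^Td,\ U^TAd/|Ad|\bigr).$$
This map is a submersion, because $O(n)$ acts transitively on $V$. By Lemma 4 and rules (i) and (ii), these $U$ also form a set of codimension at least one.

(a)⇒(b). Suppose that $\dim\ker M\ge2$, and let $P$ be the Lorentz cone. The matrices $U$ for which $\ker M$ contains an interior point $e$ of $UP$ form a nonempty open set. Fix such a $U$, and take $v\in\ker M$ independent of $e$.

Since $UP$ is pointed, the line $e+Rv$ meets its boundary at a point $d\ne0$, and $Md=0$. A generator $s$ of $(UP)^*\cap d^\perp$ satisfies $\langle s,e\rangle>0$. Hence $s\notin(\ker M)^\perp=\operatorname{range}M$, and (8) fails. By Theorem 3, $M$ is not $Q_0$ on $UP$. □
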